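# Limits of the optimal control of anthracnose with unknown dispersal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the anthracnose diffusion model of Fotsa, Houpa, Bekolle, Thron and Ndoumbe, with its quadratic running cost and no terminal cost, when the dispersal matrix and its ellipticity bounds are unknown. A planner fixes a finite number of trial seasons, reads the inhibition rate with $L^2$ error $\delta$, and then chooses a control. For symmetric, time-independent dispersal, we show that the least excess cost that can be guaranteed, in the worst case over bounded positive data, has order $\delta^2$, $\delta^{3/2}$ or $\delta$, according as the treatment efficiency $\theta_1$ is below, equal to or above $1/3$. The lower bound holds for a planner who sees the whole field. It is attained by a strategy in which each host uses only its own readings. If the matrix may depart from a symmetric, time-independent one by a relative amount $\gamma$, a loss remains for every $\delta>0$. Its order is at least $\gamma^2$ for steady asymmetric dispersal and at least $\gamma^4$ for unsteady symmetric dispersal. These two orders are exact when $\theta_1<1/3$ and $\delta$ is small enough in terms of $\gamma$.

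**Keywords:** anthracnose modelling, bilinear optimal control, unknown diffusion, lower bounds.

## I. Introduction

Anthracnose is a fungal disease of coffee, mango, banana and many other crops. In [1] its effect on a host is measured by an inhibition rate $\theta(t,x)$, which obeys
$$\partial_t\theta=\alpha\Big(1-\frac{\theta}{1-\theta_1u}\Big)+\operatorname{div}(A\nabla\theta).$$
Here $\alpha$ is the inhibition pressure, $u\in[0,1]$ is the treatment effort, $\theta_1$ is the efficiency of treatment, and the matrix $A$ describes dispersal. The running cost is $\iint(\theta^2+ku^2)$.

### A. Anthracnose dispersal

The optimal control is characterized in [1] through an adjoint equation, and solving that equation requires $A$. Yet the same paper stresses that spreading is poorly understood, whereas individual hosts are easy to sample. It also suggests that its approach could lead to controllers which adapt by themselves. We ask how near to the optimum such a controller can come when it observes the hosts but does not know $A$.

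The analysis in [1] takes $A$ symmetric, and freezes it in time on the ground that it is approximately constant. We also ask what is lost when these two assumptions hold only approximately.

### B. Methods in the literature

FOTSA MBOGNE and THRON in [2] extend the control problem to strategies with pulses. Their coefficients, like those of [1], are known.

Measuring an adjoint state by a time-reversed experiment is an established idea. FUJIMOTO and SUGIE in [3] use it in iterative learning control, and HERMANS et al. in [4] use it to train reciprocal physical media. BÖSCH et al. in [5] allow time-dependent coefficients by replaying them backwards, which cannot be done with dispersal in a field. Our upper bounds start from this idea. They also use an inexact proximal gradient method of the kind analysed by SCHMIDT et al. in [6].

BOULLÉ et al. in [7] bound the accuracy with which a nearly symmetric matrix can be recovered without its transpose. They also recover elliptic solution operators under regularity assumptions. The preprint [8] asks when the optimal control of a parabolic equation with unknown potential can be learned at the parametric statistical rate. In our problem the unknown is the principal part, the errors are deterministic, and the control is bilinear and constrained. We know of no earlier matching bounds for the excess cost in this setting.

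We borrow two further ideas. Convexity of the state of a positive bilinear system in its control is known from RANTZER and BERNHARDSSON [9], and MAZARI in [10] exploits a related second-order positivity for parabolic equations. AKAGI and OKA in [11, Proposition 1.8] show that space-time homogenization can turn a symmetric matrix into an asymmetric one. We prove the versions that we need.

### C. Controlling anthracnose from trial seasons

Throughout the paper,
$$a=2\ \text{ if }\theta_1<\tfrac13,\qquad a=\tfrac32\ \text{ if }\theta_1=\tfrac13,\qquad a=1\ \text{ if }\theta_1>\tfrac13 .$$
The table gives our bounds, up to constants, on the excess cost that can be guaranteed. The upper bounds hold for all data satisfying (H1) below. The lower bounds hold for particular data, and for any finite number of trial seasons. There is no terminal cost, and no ellipticity bounds are prescribed.

| Dispersal | Lower bound | Upper bound |
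|---|---|---|
| symmetric and steady, $\delta$ small | $\delta^a$ | $\delta^a$ |
| steady, with asymmetry $\gamma$ | $\gamma^2$ | $\gamma^a$ if $\delta\le\gamma$ |
| symmetric, with time variation $\gamma$ | $\gamma^4$ | $\gamma^{2a}$ if $\delta\le\gamma^{12}$ |

For the value $\theta_1=0.6$ used in the simulations of [1], the loss in the first line is linear in the reading error.

### D. Organization of the paper

Section II treats the model with unknown dispersal. It is specified in subsection II-A, and its well-posedness and convexity are established in subsection II-B. A host-by-host strategy is built in subsection II-C, and the lower bound $\delta^a$ is proved in subsection II-D. Section III treats asymmetric and unsteady dispersal. Section IV discusses the scope of the results.

## II. A model with unknown dispersal

### A. Specification of the model

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, $Q=(0,T)\times\Omega$ and $0<\theta_1<1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. As in [1] we substitute $w=1/(1-\theta_1u)$. A *control* is then a measurable function $w:Q\to[1,W]$, where $W=1/(1-\theta_1)$. Its state $\theta^w$ is the weak solution of
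$$\partial_t\theta=\alpha(1-w\theta)+\operatorname{div}(A\nabla\theta),\qquad A\nabla\theta\cdot n=0\text{ on }\partial\Omega,\qquad\theta(0)=\theta_0. \tag{1}$$
All diffusion equations below carry the corresponding no-flux condition. The cost is
$$J_A(w)=F_A(w)+\int_Qk\,\ell_0(w),\qquad F_A(w)=\|\theta^w\|^2,\qquad\ell_0(w)=\theta_1^{-2}(1-1/w)^2 .$$
This is the functional $J_T^3$ of [1] with terminal weight $k_2=0$. We make two assumptions.

**(H1)** The numbers $T,|\Omega|$ and the measurable functions $\alpha(t,x),k(x),\theta_0(x)$ lie between $1/\Lambda$ and $\Lambda$, and $\theta_0\le1$. We call $(\Omega,T,\alpha,k,\theta_0)$ the *data*.

**(H2)** The matrix $A(t,x)$ is measurable. There is a measurable, symmetric, bounded and uniformly positive definite matrix $S(x)$ such that
$$|(A(t,x)-S(x))\xi\cdot\xi'|\le\gamma\,(S\xi\cdot\xi)^{1/2}(S\xi'\cdot\xi')^{1/2}\qquad(\xi,\xi'\in\mathbb R^3).$$

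For $0\le\gamma\le1/2$, let $\mathcal A_\gamma$ be the class of matrices satisfying (H2). Thus $\mathcal A_0$ consists of the bounded matrices satisfying condition (H4) of [1]. Positive constants $c,C$ depend only on $\theta_1$ and $\Lambda$, and never on $S$.

A *trial season* applies a control $w_j$ in (1), always with the same data and the same $A$. It returns a *reading* $y_j$ such that
$$\|y_j-\theta^{w_j}\|\le\delta,\qquad 0<\delta\le1 .$$
A *strategy* knows $\theta_1$, the data, $\delta$ and a class $\mathcal A$ containing $A$. It fixes a finite number of seasons, chooses each $w_j$ from the earlier readings, and finally outputs a control $w$. Its *loss* is $J_A(w)-\inf J_A$. We put
$$R(\delta,\mathcal A)=\inf_{\text{strategies}}\ \sup_{A\in\mathcal A,\ \text{readings}}\big(J_A(w)-\inf J_A\big).$$
A strategy is *host-by-host* if its controls at a point $x$ depend on the readings only through the functions $y_j(\cdot,x)$.

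### B. Well-posedness and convexity of the model

Let $H_S$ be $H^1(\Omega)$ with squared norm $\int_\Omega(v^2+S\nabla v\cdot\nabla v)$, and let $X=L^2(0,T;H_S)\cap H^1(0,T;H_S')$. For $v\in X$,
$$\sup_t\|v(t)\|_{L^2(\Omega)}\le C\|v\|_X,\qquad\int_0^{T-s}\|v(t+s)-v(t)\|_{L^2(\Omega)}^2\,dt\le2s\|v\|_X^2. \tag{2}$$
The second bound follows from $\|z\|_{L^2}^2\le\|z\|_{H_S}\|z\|_{H_S'}$.

The adjoint state $p^w$ solves
$$-\partial_tp-\operatorname{div}(A^{\mathsf T}\nabla p)+\alpha wp=2\theta^w,\qquad p(T)=0,$$
and we put $m^w=\alpha\theta^wp^w$. We also need the linear problem
$$\partial_tq-\operatorname{div}(A\nabla q)+Vq=h,\qquad q(0)=0,\qquad 0\le V\le\Lambda W. \tag{3}$$

**Proposition 1.** *Assume (H1) and (H2).*

*(i) Problem (3) has a unique solution, and $\|q\|_X\le C\|h\|_{L^2(H_S')}$. Replacing $A$ by another matrix satisfying (H2) with the same $S$ changes $q$ by at most $C\gamma\|q\|_{L^2(H_S)}$ in $X$. The same holds for backward problems.*

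*(ii) States and adjoint states are bounded by $C$ in $X$, and*
$$\theta_-:=\min(1/\Lambda,1/W)\le\theta^w\le1,\qquad c(T-t)\le p^w\le2(T-t).$$

*(iii) There is $L=L(\theta_1,\Lambda)$ such that, for all controls and all $\lambda>0$,*
$$\|e^{-\lambda t}(\theta^{w'}-\theta^w)\|\le\frac\Lambda\lambda\|e^{-\lambda t}(w'-w)\|,\qquad\|m^{w'}-m^w\|\le L\|w'-w\|.$$

*Proof.* On $H_S$ the bilinear form of (3) is bounded by $C$. It becomes coercive with constant $1/2$ after adding the $L^2$ product. Lions' theorem [12, Theorem 10.9] and the energy inequality give the first claim. The difference of two solutions has source $\operatorname{div}((A'-A)\nabla q)$, which gives the second.

The same energy inequality bounds states and adjoint states. The pointwise bounds in (ii) are sub- and supersolutions, so the weak maximum principle applies.

The difference $z=\theta^{w'}-\theta^w$ solves (3) with $V=\alpha w'$ and $h=-\alpha\theta^w(w'-w)$. Testing with $e^{-2\lambda t}z$ gives the first bound in (iii). The same argument applies to $p^{w'}-p^w$, and (ii) then gives the bound for $m$. ∎

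**Proposition 2.** *For all controls $w,w'$,*
$$F_A(w')\ge F_A(w)-(m^w,w'-w)+\|\theta^{w'}-\theta^w\|^2, \tag{4}$$
$$F_A(w')\le F_A(w)-(m^{w'},w'-w)\le F_A(w)-(m^w,w'-w)+L\|w'-w\|^2. \tag{5}$$
*In particular $F_A$ is convex.*

*Proof.* Write $\theta=\theta^w$, $\theta'=\theta^{w'}$, $p=p^w$ and $\rho=\log(\theta'/\theta)$. The integral $\int_\Omega p\theta\rho$ vanishes at $t=0$ and at $t=T$. We differentiate it by testing the equations for $p,\theta,\theta'$ with $\theta\rho$, $p(\rho-1)$ and $pe^{-\rho}$ respectively. This chain rule is justified by Proposition 1(ii) and mollification in time. The gradient terms add up to
$$A\nabla(\theta\rho)\cdot\nabla p-A\nabla\theta\cdot\nabla(p(\rho-1))-A(\nabla\theta+\theta\nabla\rho)\cdot(\nabla p-p\nabla\rho)=\theta p\,A\nabla\rho\cdot\nabla\rho .$$
Adding the other terms and integrating in time gives
$$2\int_Q\theta^2\rho+(m^w,w'-w)=\int_Q\big[\theta p\,A\nabla\rho\cdot\nabla\rho+\alpha p(e^{-\rho}-1+\rho)\big]\ge0 .$$
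Since $\theta'^2-\theta^2\ge(\theta'-\theta)^2+2\theta^2\rho$, we obtain (4). Exchanging $w$ and $w'$ gives (5). ∎

The threshold $1/3$ comes from
$$\ell_0''(w)=2\theta_1^{-2}(3-2w)/w^4,$$
because $W\le3/2$ exactly when $\theta_1\le1/3$. Let $\ell$ be the convex envelope of $\ell_0$ on $[1,W]$. If $\theta_1\le1/3$, then $\ell=\ell_0$ and we put $b=W$. If $\theta_1>1/3$, the tangent to $\ell_0$ at $b=2/(1+\theta_1)$ passes through $(W,\ell_0(W))$. Then $\ell=\ell_0$ on $[1,b]$ and $\ell$ is affine on $[b,W]$. In all cases $\ell'$ is Lipschitz and $\ell'(1)=0$.

Put $B(v',v)=\ell(v')-\ell(v)-\ell'(v)(v'-v)\ge0$. There is $\kappa=\kappa(\theta_1,\Lambda)>0$ such that
$$kB(v',v)\ge\kappa\,\varepsilon^{2-a}|v'-v|^2-C\varepsilon^a\qquad(0<\varepsilon\le1). \tag{6}$$
For $\theta_1<1/3$ this holds because $\ell''\ge c$. For $\theta_1=1/3$ we have $\ell''(v)\ge c(W-v)$, hence $B\ge c|v'-v|^3$, and we use $\varepsilon^{1/2}s^2\le s^3+\varepsilon^{3/2}$ for $s\ge0$. For $\theta_1>1/3$ the right side is negative if $C$ is large.

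Define $K(w)=\int_Qk\,\ell(w)$ and the convexified cost $J_A^c=F_A+K\le J_A$. The next statement is the classical chattering construction, made uniform in $A$.

**Proposition 3.** *For every $\eta>0$ there is a map $w\mapsto w^\flat$, independent of $A$ and acting on each $w(\cdot,x)$ separately, such that $J_A(w^\flat)\le J_A^c(w)+\eta$ for all $w$ and all $A\in\mathcal A_{1/2}$. Consequently $\inf J_A=\inf J_A^c$.*

*Proof.* Divide $(0,T)$ into equal intervals and replace $w(\cdot,x)$ by its mean on each. If the mean lies in $(b,W)$, use instead first $b$ and then $W$, with the same mean. Jensen's inequality gives $\int_Qk\ell_0(w^\flat)\le K(w)$.

Let $\Pi$ denote averaging over these intervals, and let $m=m^{w^\flat}$. By (5),
$$F_A(w^\flat)-F_A(w)\le(m-\Pi m,\,w-w^\flat)\le C\|m-\Pi m\|.$$
This tends to zero with the mesh, uniformly in $w$ and $A$, by (2) and the $L^2$ continuity of translations of $\alpha$. ∎

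### C. Optimal control of the model, host by host

We first show that the field itself can be made to solve (3).

**Proposition 4.** *Let $V$ and $h$ be known, with $|h|\le M$. A host-by-host procedure with $C\log(2/\delta)$ seasons returns $\hat q$ such that $|\hat q|\le TM$ and $\|\hat q-q\|\le CM\delta$, where $q$ solves (3).*

*Proof.* By linearity take $M=1$, so that $|q|\le T$. Let $w^\circ=(1+W)/2$, with state $\theta^\circ$. For a small $\eta>0$ put $\theta^\sharp=\theta^\circ+\eta q$. This function solves (1) with
$$w^\sharp=\Psi(\theta^\sharp,\theta^\circ),\qquad\Psi(z,z^\circ)=\frac{\alpha w^\circ z^\circ+V(z-z^\circ)-\eta h}{\alpha z}.$$
We have $w^\sharp-w^\circ=\eta(Vq-h-\alpha w^\circ q)/(\alpha\theta^\sharp)$. Hence we can fix $\eta=\eta(\theta_1,\Lambda)$ so that $w^\sharp$ is a control.

From now on all readings are truncated to $[\theta_-,1]$, which does not increase their error. On that range $\Psi$ has a Lipschitz constant $C_0=C_0(\theta_1,\Lambda)$. Apply $v_0=w^\circ$. If $y_j$ is the reading for $v_j$, let $v_{j+1}$ be $\Psi(y_j,y_0)$ truncated to $[1,W]$. With $\lambda=2C_0\Lambda$, Proposition 1(iii) gives
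$$\|e^{-\lambda t}(v_{j+1}-w^\sharp)\|\le\tfrac12\|e^{-\lambda t}(v_j-w^\sharp)\|+2C_0\delta .$$
For $j=\lceil\log_2(2/\delta)\rceil$ we obtain $\|y_j-\theta^\sharp\|\le C\delta$. Return $(y_j-y_0)/\eta$, truncated to $[-T,T]$. ∎

**Proposition 5.** *Let $0<\varepsilon\le1$. Suppose that for each control $w$ a host-by-host procedure returns $\hat m$ with $\|\hat m-m^w\|\le C\varepsilon$. Then $C\varepsilon^{a-2}\log(2/\varepsilon)$ uses of it give a host-by-host strategy with loss at most $C\varepsilon^a$.*

*Proof.* Start from $w_0=1$. Let $\hat m_n$ be the estimate of $m^{w_n}$, and define pointwise
$$w_{n+1}=\operatorname*{argmin}_{v\in[1,W]}\ \big[k\ell(v)-\hat m_nv+L(v-w_n)^2\big].$$
Fix any control $w$ and put $d_n=\|w-w_n\|^2$. The first-order condition at the minimum gives
$$K(w_{n+1})+L\|w_{n+1}-w_n\|^2\le K(w)+(\hat m_n,w_{n+1}-w)+L(d_n-d_{n+1})-\int_QkB(w,w_{n+1}).$$
By (5) and then (4),
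$$F_A(w_{n+1})\le F_A(w)-(m^{w_n},w_{n+1}-w)+L\|w_{n+1}-w_n\|^2 .$$
Add these inequalities. Then use (6) and
$$(\hat m_n-m^{w_n},w_{n+1}-w)\le\tfrac\kappa2\varepsilon^{2-a}d_{n+1}+C\varepsilon^a .$$
With $\mu=\kappa\varepsilon^{2-a}/(2L)$, the result is
$$J_A^c(w_{n+1})-J_A^c(w)\le Ld_n-L(1+\mu)d_{n+1}+C\varepsilon^a .$$

Multiply by $(1+\mu)^n$ and sum over $0\le n<N$. By convexity, the corresponding weighted mean $\hat w$ of $w_1,\dots,w_N$ satisfies
$$J_A^c(\hat w)-J_A^c(w)\le C(1+\mu)^{1-N}+C\varepsilon^a .$$
Choose $N$ as in the statement, and output $\hat w^\flat$ from Proposition 3 with $\eta=\varepsilon^a$. ∎

**Theorem 6.** *Assume (H1), and let $\varepsilon=\max(\delta,\gamma)$. There is a host-by-host strategy with at most $C\varepsilon^{a-2}\log^2(2/\varepsilon)$ seasons whose loss is at most $C\varepsilon^a$ for every $A\in\mathcal A_\gamma$. In particular $R(\delta,\mathcal A_0)\le C\delta^a$.*

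*Proof.* Treat the readings as having error $\varepsilon$. Given $w$, let $q$ solve
$$-\partial_tq-\operatorname{div}(A(T-t)\nabla q)+\alpha wq=2\theta^w,\qquad q(T)=0. \tag{7}$$
Both $A(T-t)$ and $A(t)^{\mathsf T}$ satisfy (H2) with the same $S$. Hence $\|q-p^w\|\le C\gamma$.

The function $q(T-t)$ solves (3) with the actual matrix $A(t)$, the potential $(\alpha w)(T-t)$ and the source $2\theta^w(T-t)$. One season gives a reading $y$ of $\theta^w$. Proposition 4, with $y$ in place of $\theta^w$, then gives a bounded $\hat q$ with $\|\hat q-q\|\le C\varepsilon$. Apply Proposition 5 with $\hat m=\alpha y\hat q$. ∎

### D. A lower bound for the controlled model

Neither communication between hosts nor additional seasons can improve the exponent $a$.

**Theorem 7.** *For every $\theta_1\in(0,1)$ there are $\Lambda,c,\delta_0>0$ with the following property. For each $\delta\le\delta_0$ there are data satisfying (H1) such that*
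$$R(\delta,\mathcal A_0)\ge c\,\delta^a .$$
*This holds even if $A$ is known to be one of three scalar matrices. The data are independent of $\delta$ unless $\theta_1=1/3$.*

*Proof.* Let $\varepsilon$ be a small constant multiple of $\delta$. All constants in this proof depend only on $\theta_1$. The field has two identical ends, one of which is slightly better connected to the middle. The readings will not reveal which.

*Step 1: the data.* Let $\Omega=(-2,2)\times(0,1)^2$, $E=\{x\in\Omega:|x_1|>1\}$ and $Q_E=(0,1)\times E$. A bar denotes the mean over $\Omega$. Put
$$\omega_M=\frac{2+b}3,\qquad\omega_E=\begin{cases}(1+W)/2,&\theta_1<1/3,\\ W-\sqrt\varepsilon,&\theta_1=1/3,\\ (b+W)/2,&\theta_1>1/3,\end{cases}\qquad\omega=\frac{\omega_E+\omega_M}2 .$$
Then $\omega_E-\omega_M\ge c$. Take $\theta_0=1/\omega$. Take $k=2/(\omega^3\ell'(\omega_E))$ on $E$ and $k=2/(\omega^3\ell'(\omega_M))$ elsewhere. Let $\alpha=1$ for $t\le1$, and let $\alpha$ equal a small constant $\alpha_1$ for $t>1$.

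We construct $\Theta(t)$, $P(t)$ and $w^*(t,x)$ such that
$$\Theta'=\alpha(1-\bar w^*\Theta),\qquad P'=\alpha\bar w^*P-2\Theta,\qquad k\ell'(w^*)=m^*:=\alpha\Theta P. \tag{8}$$
For $t\le1$ take $\Theta=1/\omega$ and $P=2/\omega^2$, with $w^*=\omega_E$ on $E$ and $w^*=\omega_M$ elsewhere.

For $t>1$ solve (8) forwards. If $\alpha_1$ is small, then as long as $0\le P\le2$ the last equation defines $w^*\in[1,\omega_M]$ as a Lipschitz function of $\Theta P$. Moreover $1/W\le\Theta\le1$ and $-2\le P'\le-1/W$. Let $T$ be the first zero of $P$. Then $W^{-2}\le T-1\le2W$, and (H1) holds.

*Step 2: three indistinguishable matrices.* Let $A_0=\varepsilon^{-3}I$ and $A_\pm=d_\pm(x_1)I$, where
$$1/d_\pm=\varepsilon^2\ \text{ on }E,\qquad 1/d_\pm=\varepsilon(2\pm\operatorname{sgn}x_1)\ \text{ elsewhere}.$$
By the Poincaré inequality, the operator $\mathcal L_\pm=-\operatorname{div}(A_\pm\nabla)$ is at least $c/\varepsilon$ on functions of mean zero.

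For any control $w$, the deviation $\theta^w-\bar\theta^w$ starts at zero and has a bounded source. It is therefore $O(\varepsilon)$ in $L^2(\Omega)$ at every time, and $(\bar\theta^w)'=\alpha(1-\bar w\bar\theta^w)+O(\varepsilon)$. Let $\Theta_w$ solve $\Theta_w'=\alpha(1-\bar w\Theta_w)$ with $\Theta_w(0)=\theta_0$. Then
$$\sup_t\|\theta^w(t)-\Theta_w(t)\|_{L^2(\Omega)}\le C\varepsilon. \tag{9}$$
For $A_0$ the bound is $C\varepsilon^3$.

We fix $\varepsilon/\delta$ so that $\Theta_w$ is a valid reading for all three matrices. Give these readings to a strategy, and let $w$ be its output. Suppose that its loss is at most $\eta\varepsilon^a$ for each matrix, where $\eta\in(0,1)$ is a constant to be chosen. By Proposition 3,
$$J_A^c(w)\le\inf J_A^c+\eta\varepsilon^a\qquad(A=A_0,A_+,A_-). \tag{10}$$

*Step 3: consequences of near-optimality for $A_0$.* The spatially constant controls $\bar w$ and $\bar w^*$ have states $\Theta_w$ and $\Theta$, and $m^{\bar w^*}=m^*$. Apply (4) to them and use (8)–(10). For small $\varepsilon$ we obtain
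$$\|\Theta_w-\Theta\|^2+\int_QkB(w,w^*)\le J^c_{A_0}(w)-J^c_{A_0}(w^*)+C\varepsilon^3\le2\eta\varepsilon^a .$$
Outside $Q_E$ we have $w^*\le\omega_M<b$, so $B(w,w^*)\ge c|w-w^*|^2$ there. Together with (6), this gives
$$\|\Theta_w-\Theta\|+\|w-w^*\|_{L^2(Q\setminus Q_E)}\le C\sqrt\eta\,\varepsilon^{a/2},\qquad\|w-w^*\|\le C\varepsilon^{a-1}. \tag{11}$$
We also have
$$\alpha(\bar w-\bar w^*)=\alpha(1/\Theta_w-1/\Theta)-(\log(\Theta_w/\Theta))'.$$
For a Lipschitz function $\psi(t)$ with $\psi(T)=0$, integration by parts therefore yields
$$|(\alpha\psi,w-w^*)|\le C\|\psi'\|_\infty\sqrt\eta\,\varepsilon^{a/2}. \tag{12}$$

*Step 4: expansion of $m$ for $A_\pm$.* Let $h=-\mathbf 1_{Q_E}\operatorname{sgn}x_1$. Consider a control $v=w^*+sh$ with $0\le s\le1$, so that $\bar v=\bar w^*$. Put $\chi_v=\mathcal L_\pm^{-1}(v-\bar v)$. Since
$$d_\pm\,\partial_1\chi_v=-\int_{-2}^{x_1}(v-\bar v),$$
we have $|\chi_v|\le C\varepsilon$ pointwise.

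The argument for (9) also gives $p^v=P+O(\varepsilon)$. Hence the sources for $\theta^v-\bar\theta^v$ and $p^v-\bar p^v$ are $-\alpha\Theta(v-\bar v)$ and $-\alpha P(v-\bar v)$, up to $O(\varepsilon)$ in $L^2(\Omega)$.

Each of these two main terms, call it $g$, has mean zero and is Lipschitz in time on $(0,1)$ and on $(1,T)$. Integration by parts gives
$$\int_0^te^{-(t-t')\mathcal L_\pm}g(t')\,dt'=\mathcal L_\pm^{-1}g(t)+O\big(\varepsilon^2+\varepsilon e^{-c\operatorname{dist}(t,\{0,1\})/\varepsilon}\big),$$
and similarly backwards from $T$. Thus, in $L^2(Q)$,
$$\theta^v-\bar\theta^v=-\alpha\Theta\chi_v+O(\varepsilon^{3/2}),\qquad p^v-\bar p^v=-\alpha P\chi_v+O(\varepsilon^{3/2}).$$
The product of these deviations is $O(\varepsilon^{3/2})$ in $L^2(Q)$, because both are bounded and $|\chi_v|\le C\varepsilon$. Therefore
$$m^v=m^*+\alpha\psi_v-2\alpha m^*\chi_v+O(\varepsilon^{3/2}),\qquad\psi_v=\bar\theta^v\bar p^v-\Theta P. \tag{13}$$
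The equations for the means give $\psi_v(T)=0$ and $|\psi_v'|\le C\varepsilon$.

For $t<1$ we have $\chi_{w^*}=(\omega_E-\omega_M)\phi_\pm$, where $\phi_\pm=\mathcal L_\pm^{-1}(\mathbf 1_E-\frac12)$. Explicitly,
$$\partial_1\phi_\pm=\varepsilon\big(x_1\pm\tfrac12|x_1|\big)\ \text{ for }|x_1|<1,\qquad\partial_1\phi_\pm=O(\varepsilon^2)\ \text{ on }E .$$
It follows that
$$\phi_++\phi_-=\text{const}+O(\varepsilon^2)\ \text{ on }E,\qquad(\phi_+,h)=-\varepsilon/2+O(\varepsilon^2). \tag{14}$$

*Step 5: on average, $w$ gains almost nothing over $w^*$.* Let $m_\pm$ be $m^{w^*}$ for $A_\pm$. By (13) and (14),
$$m_++m_--2m^*=\alpha\psi+\varepsilon g+O(\varepsilon^{3/2}),$$
where $\psi(T)=0$, $|\psi'|\le C\varepsilon$, and $g$ is bounded and vanishes on $Q_E$. Here the $O(\varepsilon)$ constant from (14) has been extended affinely on $(1,T)$, so as to vanish at $T$, and absorbed into $\psi$.

By convexity, $J^c_{A_\pm}(w)-J^c_{A_\pm}(w^*)\ge(m^*-m_\pm,w-w^*)$. Using (11), (12) and $1+a/2\ge a$, we get
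$$\sum_\pm\big[J^c_{A_\pm}(w)-J^c_{A_\pm}(w^*)\big]\ge-C(\sqrt\eta+\sqrt\varepsilon)\,\varepsilon^a. \tag{15}$$

*Step 6: a planner who knows $A_+$ gains more.* Take $s=\sigma\varepsilon^{a-1}$ with $\sigma>0$ a small constant. In each of the three cases $v=w^*+sh$ is a control, and $\ell''\le C\varepsilon^{2-a}$ on $[\omega_E-s,\omega_E+s]$. As $\bar h=0$, (8) gives
$$K(v)-K(w^*)\le C\varepsilon^{2-a}s^2 .$$
By (5), (13) and (14),
$$F_{A_+}(v)-F_{A_+}(w^*)\le-s(m^v,h)\le-cs\varepsilon+Cs^2\varepsilon+Cs\varepsilon^{3/2}.$$
The sum of these two bounds is at most $(-c\sigma+C\sigma^2+C\sqrt\varepsilon)\varepsilon^a$. We fix $\sigma$ so that $\inf J^c_{A_+}\le J^c_{A_+}(w^*)-c_1\varepsilon^a$ for small $\varepsilon$, with $c_1>0$.

Also $\inf J^c_{A_-}\le J^c_{A_-}(w^*)$. Hence (10) and (15) give
$$2\eta\ge c_1-C\sqrt\eta-C\sqrt\varepsilon .$$
This is false if first $\eta$ and then $\delta_0$ are small enough. ∎

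## III. Models with asymmetric or unsteady dispersal

### A. Specification of the two models

We now relax the two assumptions on $A$ one at a time. Let $\mathcal A_\gamma^{\rm st}$ consist of the time-independent matrices in $\mathcal A_\gamma$. A skew part of such a matrix acts as a divergence-free drift, like a steady wind. Let $\mathcal A_\gamma^{\rm sym}$ consist of the symmetric matrices in $\mathcal A_\gamma$. These are approximately constant in time, but no regularity in time is assumed. Throughout this section $0<\gamma\le1/2$.

### B. Optimal control of the unsteady model

Theorem 6 gives the loss $C\gamma^a$ for both classes when $\delta\le\gamma$. For symmetric matrices, two more uses of Proposition 4 remove the first-order error in the adjoint state.

**Theorem 8.** *Assume (H1) and $\delta\le\gamma^{12}$. There is a host-by-host strategy whose loss is at most $C\gamma^{2a}$ for every $A\in\mathcal A_\gamma^{\rm sym}$.*

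*Proof.* Fix a control $w$. By Proposition 5 it suffices to estimate $p=p^w$ with error $C\gamma^2$.

Let $\mathcal L=-\operatorname{div}(A(t)\nabla)+\alpha w$, and let $\tilde{\mathcal L}$ be the same operator with $A(T-t)$ in place of $A(t)$. Let $G,\tilde G$ be their forward solution operators with zero initial value. By symmetry, the adjoints $G^*,\tilde G^*$ are their backward solution operators. Put $g=2\theta^w$. Then $p=G^*g$, while $q=\tilde G^*g$ is the solution of (7). Proposition 4 evaluates $G$ and, by time reversal, $\tilde G^*$.

Extend functions by zero outside $(0,T)$ and put $D_\sigma f(t)=(f(t+\sigma)-f(t-\sigma))/\sigma$. With $\tau=\gamma^2T$ and $\sigma=\gamma^8T$, define
$$e_\sigma=G(g+D_\sigma q)-q,\qquad\check p=q+e_\sigma+\tilde G^*D_\tau e_\sigma .$$
Three successive uses of Proposition 4 give $q$, $e_\sigma$ and $\check p$ with errors $C\delta$, $C\delta/\sigma$ and $C\delta/(\sigma\tau)\le C\gamma^2$. It remains to prove that $\|\check p-p\|\le C\gamma^2$.

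*The difference quotients.* For $z,v\in X$ define the antisymmetric forms
$$[z,v]=\int_0^T\big(\langle\partial_tz,v\rangle-\langle\partial_tv,z\rangle\big)dt,\qquad\mathcal E_\sigma(z,v)=[z,v]-(D_\sigma z,v).$$
Let $Nv(t)=\sigma^{-1}\int_{(t-\sigma,t)\cap(0,T-\sigma)}v$. By Fubini's theorem,
$$\mathcal E_\sigma(z,v)=\int_0^T\big(\langle\partial_tz,v-Nv\rangle-\langle\partial_tv,z-Nz\rangle\big)dt .$$
Thus $\mathcal E_\sigma$ and $(D_\sigma\cdot,\cdot)$ are bounded on $X\times X$, uniformly in $\sigma$.

If $v$ is a forward or backward solution with source $h\in L^2(Q)$, let $v_0$ solve the same problem with the matrix $S$. By Proposition 1(i),
$$\|v-v_0\|_X\le C\gamma\|v\|_{L^2(H_S)}. \tag{16}$$
The operator $\operatorname{div}(S\nabla)$ is self-adjoint and independent of time. Testing with $\partial_tv_0$, which the spectral theorem justifies, gives
$$\|\partial_tv_0\|+\|\operatorname{div}(S\nabla v_0)\|+\sup_t\|v_0(t)\|_{H_S}\le C\|h\|.$$
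Integrating by parts in space, we see that time increments of $v_0$ of length $s$ are at most $C\sqrt s\|h\|$ in $L^2(H_S)$. So $\|v_0-Nv_0\|_{L^2(H_S)}\le C\sqrt\sigma\|h\|$. Also $\|z-Nz\|\le C\sqrt\sigma\|z\|_X$ by (2). Hence
$$|\mathcal E_\sigma(z,v_0)|\le C\sqrt\sigma\,\|z\|_X\|h\|, \tag{17}$$
and likewise with $\tau$.

*The error.* Put $r=(\tilde{\mathcal L}-\mathcal L)q=g+\partial_tq-\mathcal Lq$ and $e=Gr$. Then $\|e\|_X\le C\gamma$ and $p-q=G^*r$. For $f,h\in L^2(Q)$, the symmetry of $\mathcal L$ gives
$$(p-q-e,f)=[e,Gf],\qquad(q+e,h)=(g,G^*h)+[q,G^*h].$$
The second identity shows that $(e-e_\sigma,h)=\mathcal E_\sigma(q,G^*h)$.

Let $\|f\|\le1$. Set $z=Gf$, $\tilde z=\tilde Gf$, $h=f-D_\tau\tilde z$ and $v=G^*h$. Then
$$(p-\check p,f)=[e,z-\tilde z]+\mathcal E_\tau(e,\tilde z)+\mathcal E_\sigma(q,v).$$
The first term is $O(\gamma^2)$. By (16) and (17), the second is $O(\gamma^2+\gamma\sqrt\tau)=O(\gamma^2)$.

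For the third, note that $\|h\|\le C/\tau$. Nevertheless $\|v\|_{L^2(H_S)}\le C$, since for every $\xi\in L^2(H_S')$,
$$\Big|\int_0^T\langle\xi,v\rangle\,dt\Big|=|(f,G\xi)-(D_\tau\tilde z,G\xi)|\le C\|\xi\|_{L^2(H_S')}.$$
Therefore
$$\mathcal E_\sigma(q,v)=\mathcal E_\sigma(q,v_0)+\mathcal E_\sigma(q_0,v-v_0)+\mathcal E_\sigma(q-q_0,v-v_0)=O(\sqrt\sigma/\tau+\gamma^2)=O(\gamma^2).$$
Taking the supremum over $f$ completes the proof. ∎

### C. Lower bounds for the two models

In this subsection $\theta_1\in(0,1)$ is arbitrary, and the data are
$$\Omega=(0,1)^3,\qquad T=\alpha=\theta_0=1,\qquad k=1+\mathbf 1_{\{x_1>1/2\}}. \tag{18}$$
We construct a dispersal with fine stripes which appear in the adjoint state but not in the state.

**Theorem 9.** *For the data (18) and every $\delta>0$, we have $R(\delta,\mathcal A^{\rm st}_\gamma)\ge c\gamma^2$. This remains true for smooth matrices with nonnegative entries.*

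*Proof.* The classes increase with $\gamma$, so we may take $\gamma$ small. For integers $n\ge1$ put $\nu(x_2)=\frac12(1+\sin2\pi nx_2)$ and
$$S_n=\operatorname{diag}(1,n^{-2},1),\qquad A_n=\begin{pmatrix}1&\gamma\nu/n&0\\0&n^{-2}&0\\0&0&1\end{pmatrix}.$$
Then $A_n$ satisfies (H2) with $S=S_n$.

*Step 1: the states converge.* Let $\theta_\infty^w$ solve (1) with the matrix $\operatorname{diag}(1,0,1)$, that is, separately on each plane $x_2=\text{const}$. If $w$ is Lipschitz, difference quotients give $\partial_2\theta^w_\infty\in L^2(Q)$. Then $\theta_\infty^w$ solves the equations for $A_n$ and for $S_n$ up to residuals of norm at most $2\|\partial_2\theta^w_\infty\|/n$ in $L^2(H_{S_n}')$. By Proposition 1(i), both states converge to $\theta_\infty^w$ in $L^2(Q)$.

Proposition 1(iii) is uniform in $n$ and also holds on each plane. So the convergence extends by density to every control.

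*Step 2: the optimum for $S_n$.* Let $w^*$ minimize $J_I^c$ among controls depending only on $(t,x_1)$. It exists by convexity and continuity. Denote its cost by $J^*$, its state and adjoint state by $\theta^*,p^*$, and put $m^*=\theta^*p^*$. These functions depend only on $(t,x_1)$.

By (5), almost everywhere $(k\ell'(w^*)-m^*)(v-w^*)\ge0$ for all $v\in[1,W]$. The same $\theta^*,p^*$ serve for $S_n$. Hence (4) gives $\inf J^c_{S_n}=J^*$.

Since $c(1-t)\le m^*\le2(1-t)$, there is $t_0<1$ such that $k\ell'(w^*)=m^*$ for $t>t_0$. On compact subintervals of $(t_0,1)$, the control $w^*$ stays in a compact subset of $(1,W)$.

The derivative $\partial_1p^*$ does not vanish identically for $t>t_0$. Otherwise $p^*=P(t)>0$ there, and the adjoint equation gives $w^*=(2\theta^*+P')/P$. This is continuous in $x_1$ for almost every $t$, whereas $\ell'(w^*)=\theta^*P/k$ jumps at $x_1=1/2$. We may thus fix $\zeta\in C_c^\infty((t_0,1)\times(0,1))$ with $(\zeta,\partial_1p^*)=1$.

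*Step 3: a better control for $A_n$.* Since $A_n\nabla\theta^*=S_n\nabla\theta^*$, the state of $w^*$ for $A_n$ is still $\theta^*$. Let its adjoint state be $p^*+e$. Proposition 1(i) gives $\|\partial_1e\|\le C\gamma$.

Test the two adjoint equations with $\zeta\cos2\pi nx_2$ and subtract. We obtain
$$(\theta^*e,h_n)=2\pi\gamma\int_Q\nu\,\zeta\sin(2\pi nx_2)\,\partial_1(p^*+e)=\frac\pi2\gamma+O(\gamma^2),$$
where
$$h_n=\frac{\partial_t\zeta-\partial_1^2\zeta+(4\pi^2+w^*)\zeta}{\theta^*}\cos2\pi nx_2 .$$
The function $h_n$ is bounded independently of $n$ and vanishes outside the support of $\zeta$. So $w^*+sh_n$ is a control for small $s>0$. By (5) and $k\ell'(w^*)=m^*$,
$$J^c_{A_n}(w^*+sh_n)\le J^*-s(\theta^*e,h_n)+Cs^2 .$$
Taking $s$ to be a small multiple of $\gamma$ gives a control $v_n$ with $J^c_{A_n}(v_n)\le J^*-2c\gamma^2$.

*Step 4: the strategy.* Give a strategy the readings $\theta_\infty^{w_j}$, and let $w$ be its output. Its finitely many controls do not depend on $n$. By Steps 1 and 2, for large $n$ all readings are within $\delta/2$ of the states for $A_n$, and
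$$J_{A_n}(w)-J^c_{A_n}(v_n)\ge c\gamma^2. \tag{19}$$
Proposition 3 completes the proof. ∎

**Theorem 10.** *For the data (18) and every $\delta>0$, we have $R(\delta,\mathcal A^{\rm sym}_\gamma)\ge c\gamma^4$. This remains true for smooth matrices.*

*Proof.* Given a strategy, carry out the previous construction with $\gamma'=\gamma^2/9$ in place of $\gamma$, and fix $n$ as in Step 4. We imitate $A_n$ by a symmetric travelling wave. Put
$$\lambda=\sqrt{\gamma'},\quad\mu=\sqrt{\gamma'}\,\nu/n,\quad y=jx_3+j^2t,\quad g_1=\lambda\cos y,\quad g_2=\mu\sin y,\quad f_i=g_i+\partial_yg_i,$$
and
$$A^{(j)}=\begin{pmatrix}1+\lambda^2/2&\lambda\mu/2&f_1\\ \lambda\mu/2&n^{-2}+\mu^2/2&f_2\\ f_1&f_2&1\end{pmatrix}.$$
The squared Frobenius norm of $S_n^{-1/2}(A^{(j)}-S_n)S_n^{-1/2}$ is at most $\gamma'^2+8\gamma'\le\gamma^2$. Hence $A^{(j)}\in\mathcal A_\gamma^{\rm sym}$.

Fix a control, and let $z_j$ be its state for $A^{(j)}$. These states are bounded in $X$, which embeds compactly in $L^2(Q)$ by the Aubin–Lions lemma. A subsequence converges to some $z$, weakly in $X$ and strongly in $L^2(Q)$.

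Let $\langle g\rangle$ denote the mean in $y$ of a trigonometric polynomial $g$. Since $y$ does not depend on $x_1$ or $x_2$, integration by parts gives
$$g(y)\,\partial_iz_j\rightharpoonup\langle g\rangle\,\partial_iz\qquad(i=1,2).$$
Now let $\langle g\rangle=0$, and test the equation with $j^{-1}g(y)\psi$, where $\psi\in C_c^\infty(Q)$. The time derivative contributes
$$-j\int_Qz_jg'\psi+o(1)=\int_Qg\psi\,\partial_3z_j+o(1).$$
The flux contributes $\int_Qg'\psi\,(f_1\partial_1z_j+f_2\partial_2z_j+\partial_3z_j)+o(1)$, and the reaction term is $o(1)$. Taking $g=g_i$, with the smooth factor $\mu$ absorbed into $\psi$, we find
$$f_i\,\partial_3z_j\rightharpoonup-\langle g_i'f_1\rangle\partial_1z-\langle g_i'f_2\rangle\partial_2z .$$
The four means are
$$\langle g_1'f_1\rangle=\frac{\lambda^2}2,\qquad\langle g_1'f_2\rangle=-\frac{\lambda\mu}2,\qquad\langle g_2'f_1\rangle=\frac{\lambda\mu}2,\qquad\langle g_2'f_2\rangle=\frac{\mu^2}2 .$$
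Consequently, weakly in $L^2(Q)$,
$$A^{(j)}\nabla z_j\rightharpoonup(\partial_1z+\lambda\mu\,\partial_2z,\ n^{-2}\partial_2z,\ \partial_3z)=A_n\nabla z .$$
So $z$ is the state for $A_n$, and by uniqueness the whole sequence converges.

Apply this to the finitely many trial controls, to $w$ and to $v_n$. For large $j$ the readings are valid for $A^{(j)}$. By (19) and Proposition 3, the loss is at least $c\gamma'^2/2$. ∎

Theorems 6–10 together give the exact orders.

**Corollary 11.** *Let $\Lambda$ be large enough in terms of $\theta_1$, and let $R^*$ be the supremum of $R$ over data satisfying (H1). For $\delta\le\delta_0$, up to constants depending on $\theta_1$ and $\Lambda$,*
$$R^*(\delta,\mathcal A_0)\asymp\delta^a .$$
*If moreover $\theta_1<1/3$, then*
$$R^*(\delta,\mathcal A_\gamma)\asymp R^*(\delta,\mathcal A_\gamma^{\rm st})\asymp\delta^2+\gamma^2,$$
*and $R^*(\delta,\mathcal A_\gamma^{\rm sym})\asymp\gamma^4$ whenever also $\delta\le\gamma^{12}$.*

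## IV. Discussion

Under the assumptions that [1] makes on dispersal, the matrix $A$ need not be known. Hosts which exchange no information can reach the optimum up to $C\delta^a$, and no central planner can guarantee a better order. The exponent is fixed by the factor $1/(1-\theta_1u)$ through which treatment acts. Above $\theta_1=1/3$, effort can be moved between well-connected hosts at constant marginal cost, so a difference of size $\delta$ between them already costs $\delta$.

Neither symmetry nor time independence can be dropped. The examples of Section III are chosen after the strategy, and their ellipticity constants become small. Condition (H4) of [1] allows any positive ellipticity constant, but we claim no such lower bound for a class with prescribed bounds. Our examples are set in boxes, while [1] takes a $C^1$ boundary. The matrices of Theorem 10 also have off-diagonal entries of both signs, while [1] takes nonnegative entries.

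Several questions remain open. For $\theta_1\ge1/3$ the upper and lower bounds in $\gamma$ do not match. The upper bounds do not cover a terminal cost, an inhibition pressure that vanishes, or coefficients that depend on $\theta$. Finally, we have not charged for the trial seasons and do not claim that their number in Theorem 6 is minimal. Both would matter in a plantation.
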